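# BEST-RESPONSE METHODS FOR MONOTONE EQUILIBRIUM PROBLEMS OF VARIATIONAL TYPE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study an explicit counterpart of the second-order proximal method, in which each step is an approximate best response. The problems considered are monotone mixed variational inequalities on a closed convex subset of a ball of radius $R$ in a Hilbert space. For an $L$-Lipschitz operator, the gap tends to zero under bounded inertia, vanishing errors and vanishing nonsummable steps. For fictitious play, the worst-case gap over all dimensions is $(\pi/2+o(1))LR^2/\log k$, and no other choice of steps or inertia improves the constant. Under uniform convexity of order $r\ge2$, Hölder continuity with exponent $\theta$ guarantees a vanishing gap if and only if $\theta>(r-1)/(r+1)$. The same method shows that simultaneous fictitious play in an $m\times n$ zero-sum game with payoffs in $[-1,1]$ has duality gap at most $(2\log\min(m,n)+6)/\log(k+1)$. Any fixed accuracy is thus reached in polynomially many rounds.

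*Key words and phrases:* Equilibrium, Best response, Fictitious play, Variational inequality, Hilbert transform.

*Mathematics Subject Classification.* Primary, 90C33; Secondary, 47J20, 65K15, 91A26.

## 1. INTRODUCTION AND PRELIMINARIES

Equilibrium problems put optimization, variational inequalities and games in a common format, and a basic question is which simple iterations solve them. Given a convex subset $C$ of a real Hilbert space $\mathcal H$ and a bifunction $F$, the problem is

$$(\mathcal{EP})\qquad \text{find } \bar x\in C \text{ such that } F(\bar x,z)\ge0\quad\forall z\in C.$$

For monotone $F$, Moudafi [14] studied the second-order proximal method

$$F(x_{k+1},z)+\lambda_k^{-1}\langle x_{k+1}-y_k,z-x_{k+1}\rangle\ge-\varepsilon_k\quad\forall z\in C,\tag{1.1}$$

where $y_k=x_k+\alpha_k(x_k-x_{k-1})$. Under summability conditions on the errors and the inertial terms, he proved weak convergence, asking only upper hemicontinuity of $F$ in its first variable. The price is that each step is again an equilibrium problem. We determine what happens when this step is replaced by the simplest explicit one, a best response.

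Throughout, $C$ is nonempty, closed, convex and contained in a ball of radius $R$, and

$$F(x,z)=\langle Tx,z-x\rangle+\psi(z)-\psi(x).\tag{1.2}$$

Here $T:\mathcal H\to\mathcal H$ is monotone and continuous, and $\psi:C\to\mathbb R$ is convex and lower semicontinuous. If $T$ is a gradient, $(\mathcal{EP})$ is a *convex minimization problem*. If $\psi=0$, it is a *variational inequality*. Taking for $T$ the vector of the players' partial gradients gives *saddle points* and *Nash equilibria* of differentiable monotone games.

For $x\in\mathcal H$ and $z\in C$, put

$$D(x,z)=\sup_{z'\in C}\{\langle Tx,z-z'\rangle+\psi(z)-\psi(z')\},\qquad g(z)=D(z,z).\tag{1.3}$$

We call $z$ a *best response* to $x$ if $D(x,z)=0$. The *gap* $g$ is nonnegative and vanishes exactly at the solutions.

Monotonicity gives $F(z,x)\le g(x)$. Hence, if $g(x_k)\to0$, every weak cluster point of $\{x_k\}$ is a solution, by Minty's argument as in [14, Theorem 2.1]. If the solution is unique, $\{x_k\}$ converges weakly to it, and the convergence is strong when $T$ is strongly monotone.

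**Definition 1.1.** Let $r\ge2$.

(i) $\psi$ is *$r$-uniformly convex* if there is $c>0$ such that, for all $z,z'\in C$,
$$\psi\big(\tfrac{z+z'}2\big)\le\tfrac12\psi(z)+\tfrac12\psi(z')-c|z-z'|^r.$$

(ii) $C$ is *$r$-uniformly convex* if there is $c>0$ such that, for all $z,z'\in C$, it contains the ball with center $\frac{z+z'}2$ and radius $c|z-z'|^r$.

Starting from $x_0=x_1\in C$, we consider the scheme

$$y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad D(y_k,z_k)\le\varepsilon_k,\qquad x_{k+1}=x_k+\lambda_k(z_k-x_k),\tag{1.4}$$

with $z_k\in C$, under the conditions

$$\sup_k|\alpha_k|<+\infty,\qquad \lambda_k\in\,]0,1[,\qquad\lambda_k\to0,\qquad\sum_k\lambda_k=+\infty,\qquad\varepsilon_k\to0.\tag{1.5}$$

The case $\alpha_k=\varepsilon_k=0$, $\lambda_k=1/(k+1)$ is *fictitious play*. The scheme discretizes the differential inclusion

$$\dot u(t)+u(t)\in\operatorname{argmin}_C F(u(t),\cdot).\tag{1.6}$$

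Some restriction such as (1.2) is necessary. On the disc of radius $9$ in $\mathbb C=\mathbb R^2$, let

$$F(x,z)=\langle(1-\mathrm i)x,z-x\rangle+\frac{\langle x,z-x\rangle^2+\langle(1-\mathrm i)x,z-x\rangle^2}{8(1+|x|^2)}.$$

This bifunction is smooth and convex in $z$, and $F(x,z)+F(z,x)\le-\frac14|x-z|^2$. Yet $u(t)=e^{8\mathrm it}$ solves (1.6). See [19] for cycles of nonlinearized best responses in strongly monotone games.

Fictitious play is due to Brown [4]. Robinson [15] proved its convergence for $m\times n$ zero-sum games, and Shapiro [16] obtained the rate $O(k^{-1/(m+n-2)})$. Daskalakis and Pan [5] showed that the exponent must depend on the dimension if ties are broken adversarially.

For smooth minimization, (1.4) contains the Frank–Wolfe method [6], whose rate $O(1/k)$ is independent of the dimension. For variational inequalities, Hammond [8] treated continuously differentiable nonvanishing operators on strongly convex sets, and conjectured convergence for strongly monotone operators on polytopes. Rates for saddle problems under additional assumptions are in [7]. The dynamics (1.6) is studied in [10, 11], and its relation to discrete schemes in [3]. Recently Hough [12] proved convergence for $C^1$ monotone operators on compact convex subsets of $\mathbb R^n$, and Harks [9] obtained last-iterate rates on polytopes.

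We prove that the gap vanishes for every Lipschitz monotone operator, with no compactness or curvature assumption, and we find the exact dimension-free rate. We then show that continuity does not suffice, in contrast with (1.1), and we find the exact Hölder exponent needed under uniform convexity. For $r=2$ the threshold is $1/3$. These results concern best-response methods only; methods allowed to project onto $C$ can be much faster.

We now fix the notation used in the proofs. The function $D(x,\cdot)$ is convex and nonnegative, and

$$\begin{gathered}D(x,z)-D(x,z')-D(x',z)+D(x',z')=\langle Tx-Tx',z-z'\rangle,\\ |D(x,z)-D(x',z)|\le2R|Tx-Tx'|.\end{gathered}\tag{1.7}$$

In the spirit of [3], we interpolate the iterates. Let $t_1=0$ and $t_{k+1}=t_k-\log(1-\lambda_k)$. On $[t_k,t_{k+1}[$ put

$$z(t)=z_k,\qquad u(t)=z_k+e^{t_k-t}(x_k-z_k),\qquad p(t)=Tu(t),\qquad G(t)=g(u(t)).$$

Then $u$ is continuous, $u(t_k)=x_k$, and the right derivative is $\dot u=z-u$, so $|\dot u|\le2R$.

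Let $\omega$ be a nondecreasing modulus of continuity of $T$ on a bounded set containing $C$ and all the $y_k$. With $\lambda_0=0$, we have on $[t_k,t_{k+1}[$

$$D(u(t),z(t))\le\delta_k:=\varepsilon_k+2R\,\omega\big(2R(\lambda_k+|\alpha_k|\lambda_{k-1})\big).\tag{1.8}$$

For Lipschitz or Hölder operators, (1.5) implies $\delta_k\to0$ and $t_k\to+\infty$.

**Lemma 1.2.** *If $0\le h=t-s\le1$ and $D(u(\cdot),z(\cdot))\le\delta$ on $[s,t]$, then*

$$G(t)\le e^{-h}G(s)-\langle p(t)-p(s),\dot u(t)\rangle+2\delta+2Rh\,\omega(2Rh).\tag{1.9}$$

*In particular,*

$$G(t)\le e^{-h}G(s)+2\delta+4R\,\omega(2Rh).\tag{1.10}$$

*Proof.* The identity in (1.7), with $x=z=u(t)$, $x'=u(s)$ and $z'=z(t)$, gives
$$G(t)\le\delta+D(u(s),u(t))-\langle p(t)-p(s),\dot u(t)\rangle.$$
Moreover, $u(t)=e^{-h}u(s)+\int_s^te^{\tau-t}z(\tau)\,d\tau$, and $D(u(s),z(\tau))\le\delta+2R\,\omega(2Rh)$ on $[s,t]$. The convexity of $D(u(s),\cdot)$ concludes the proof. $\square$

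Section 2 contains the convergence theorems and the examples showing that they are sharp. Section 3 treats saddle points and matrix games. The letters $c$ and $K$ denote positive constants that may change from line to line.

## 2. THE MAIN RESULTS

**Theorem 2.1.** *Let $T$ be monotone and $L$-Lipschitz, with $L,R>0$, and let $\{x_k\}$ be generated by (1.4) under (1.5). Then $g(x_k)\to0$.*

*Assume in addition that, for some $M$ and all $k\ge1$,*
$$\frac1{k+1}\le\lambda_k\le\frac Mk,\qquad|\alpha_k|\le M,\qquad\varepsilon_k\le\frac{MLR^2}k.$$
*Then there is $K$, depending only on $M$, such that for all $k\ge3$,*

$$g(x_k)\le\frac{g(x_1)}k+\frac\pi2\,\frac{LR^2}{\log k}\Big(1+K\frac{\log\log k}{\log k}\Big).\tag{2.1}$$

*Proof.* After translating and rescaling, $L=R=1$ and $|z|\le1$ on $C$. The path $p$ is Lipschitz, and $|\dot p|\le|\dot u|$ almost everywhere.

We shall average (1.9) over many time lags. Fix $0<h_0<h_1\le1$. Let $w(h)=\max(h,h_0)^{-2}$ for $0<h\le h_1$ and $w(h)=0$ for $h>h_1$. Put $\kappa(v)=\int_v^\infty w(h)\,dh$.

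*Step 1.* We claim that for $0\le a<b$,

$$I(a,b):=-\iint_{a<s<t<b}\kappa(t-s)\langle\dot p(s),\dot u(t)\rangle\,ds\,dt\le\frac\pi2\int_a^b|\dot u|^2.\tag{2.2}$$

For this step, extend the restrictions of $u$ and $p$ to $[a,b]$ continuously to $\mathbb R$ by constants. We still have $p=Tu$. Split the kernel into its even and odd parts:
$$\kappa(v)\mathbf 1_{v>0}=\tfrac12\kappa(|v|)+\tfrac12\operatorname{sgn}(v)\kappa(|v|).$$

Since $w$ is nonincreasing, $\kappa(|v|)=\int(h-|v|)_+\,d\mathfrak m(h)$ for the finite positive measure $\mathfrak m=-dw$. Also, $(h-|t-s|)_+$ is the measure of the set of $\tau$ such that $s,t\in[\tau,\tau+h]$. By monotonicity, the even part therefore contributes
$$-\frac12\int\!\!\int_{\mathbb R}\langle p(\tau+h)-p(\tau),u(\tau+h)-u(\tau)\rangle\,d\tau\,d\mathfrak m(h)\le0.$$

The Fourier transform of the odd part has modulus
$$\Big|\int_0^\infty\kappa(v)\sin(\xi v)\,dv\Big|=\int_0^\infty w(h)\frac{1-\cos\xi h}{|\xi|}\,dh\le\int_0^\infty\frac{1-\cos h}{h^2}\,dh=\frac\pi2.$$
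As in Hilbert's classical inequality, Plancherel's theorem bounds its contribution by $\frac\pi2\|\dot p\|_2\|\dot u\|_2$. This proves (2.2).

*Step 2.* Since $e^s=e^a+\int_a^se^{a'}da'$, we obtain

$$\begin{aligned}-\iint_{a<s<t<b}e^s\kappa(t-s)\langle\dot p(s),\dot u(t)\rangle\,ds\,dt&=e^aI(a,b)+\int_a^be^{a'}I(a',b)\,da'\\&\le\frac\pi2\int_a^be^t|\dot u|^2\,dt\le\frac\pi2e^b.\end{aligned}\tag{2.3}$$

The last inequality follows from $e^t|\dot u|^2=e^t|z|^2-\frac d{dt}(e^t|u|^2)$ and $|z|,|u|\le1$.

*Step 3.* Suppose that $b-a\ge1$ and $D(u,z)\le\delta$ on $[a,b]$. Put $W(t)=e^tG(t)$. For $0<h\le1$ and $t\in[a,b]$, let $t^-=\max(a,t-h)$. From (1.9) and $e^t-e^s\le(t-s)e^t$,
$$W(t)-W(t^-)\le-\int_{t^-}^te^s\langle\dot p(s),\dot u(t)\rangle\,ds+e^t(2\delta+6h^2).$$

The integral of the left side over $[a,b]$ is $\int_{b-h}^bW-hW(a)$. By (1.10), $W\ge W(b)-e^b(2\delta+8h)$ on $[b-h,b]$. Hence
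$$h\big(W(b)-W(a)\big)\le-\iint_{\substack{a<s<t<b\\ t-s<h}}e^s\langle\dot p(s),\dot u(t)\rangle\,ds\,dt+e^b(4\delta+14h^2).$$

Integrate against $w(h)\,dh$, and use (2.3) together with
$$\int hw\,dh\ge\log\frac{h_1}{h_0},\qquad\int w\,dh\le\frac2{h_0},\qquad\int h^2w\,dh\le h_1.$$
If $\ell=\log(1/\delta)\ge1$, the choice $h_0=\delta\ell$, $h_1=1/\ell$ yields

$$G(b)\le e^{a-b}G(a)+\frac{\pi/2+22/\ell}{\ell-2\log\ell}.\tag{2.4}$$

*Step 4.* Given a small $\delta>0$, (1.8) allows us to apply (2.4) with $a$ large. Letting $b\to+\infty$ and then $\delta\to0$ gives $g(x_k)\to0$.

Under the additional assumptions, $\delta_j\le K/j$, and $e^{t_j-t_k}\le j/k$ for $j\le k$. Iterating (1.10) gives $g(x_j)\le g(x_1)/j+K$, which proves (2.1) for bounded $k$.

For large $k$, take $j=\lceil k/\log^2k\rceil$ and apply (2.4) on $[t_j,t_k]$ with $\delta=K/j$. The first term is at most $g(x_1)/k+K/\log^2k$, and $\ell=\log k-O(\log\log k)$. This proves (2.1). $\square$

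The proof uses $T$ only on $C$ and at the points $y_k$. When $\alpha_k=0$, it is thus enough that $T$ be defined on $C$.

The next result shows that fictitious play is asymptotically optimal, constant included, in a large class of methods. The example is the game of naming the larger number, used against the double oracle algorithm in [18]. We embed it by the factorization of the sign matrix known from triangular truncation [13].

**Theorem 2.2.** *Let $N\ge1$, $L,R>0$ and $\psi=0$. In $\mathbb R^{2N+2}$ there are a polytope $C$ in the ball $|x|\le R$, a point $z_0\in C$ and a skew-symmetric linear operator $T$ of norm $L$ with the following property. Suppose that, for $1\le k<N$, $z_k$ is a best response to some point of the affine hull of $z_0,\dots,z_{k-1}$. Then*
$$g(x)\ge\frac\pi2\,\frac{LR^2}{\log N+3}\qquad\forall x\in\operatorname{conv}\{z_0,\dots,z_{N-1}\}.$$
*In particular, this holds for the iterate $x_N$ of (1.4) with $x_1=z_0$ and $\varepsilon_k=0$, whatever the parameters $\alpha_k\in\mathbb R$, $\lambda_k\in[0,1]$ and the treatment of ties.*

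*Proof.* For $1\le l\le N$, let $\vartheta_l=(2l-1)\pi/(2N)$ and $c_l=N^{-1}\cot(\vartheta_l/2)>0$. We have
$$\cot(\vartheta/2)\big(\sin(m+1)\vartheta-\sin m\vartheta\big)=\cos m\vartheta+\cos(m+1)\vartheta,$$
and $\sum_l\cos m\vartheta_l=0$ for $1\le m<2N$. Hence $\sum_lc_l\sin m\vartheta_l=\operatorname{sgn}m$ for $|m|\le N$. Furthermore,
$$\sum_lc_l\le\frac4\pi\sum_{l=1}^N\frac1{2l-1}<\frac2\pi(\log N+3).$$

In $\mathbb C^{N+1}$, let $T$ be multiplication by $-\mathrm i$. For a small $\eta>0$, put
$$v_j=\big(\sqrt{c_1}e^{\mathrm ij\vartheta_1},\dots,\sqrt{c_N}e^{\mathrm ij\vartheta_N},\sqrt\eta\,(1-\mathrm ij)\big),\qquad0\le j\le N.$$
Let $C=\operatorname{conv}\{v_0,\dots,v_N\}$ and $z_0=v_0$. Then
$$\langle Tv_j,v_m\rangle=\operatorname{sgn}(j-m)+\eta(m-j).$$

If $y$ is an affine combination of $v_0,\dots,v_{k-1}$, then $\langle Ty,v_m\rangle$ is strictly increasing in $m$ for $m\ge k$. By induction, $z_k\in\operatorname{conv}\{v_0,\dots,v_k\}$. For $x$ as in the statement, it follows that
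$$g(x)\ge\langle Tx,x-v_N\rangle\ge1-\eta N.$$
Since $|v_j|^2\le\sum_lc_l+\eta(1+N^2)$, it remains to take $\eta$ small and to rescale. $\square$

We turn to operators that are not Lipschitz. The point of the next proof is that monotonicity makes $T$ more regular along the iterates than it is in general.

**Theorem 2.3.** *Let $r\ge2$. Assume either that $\psi$ is $r$-uniformly convex, or that $\psi=0$ and $C$ is $r$-uniformly convex. Let $T:\mathcal H\to\mathcal H$ be monotone and $\theta$-Hölder on bounded sets, where*
$$\frac{r-1}{r+1}<\theta\le1.$$
*Then every sequence generated by (1.4) under (1.5) satisfies $g(x_k)\to0$.*

*Proof.* Decreasing $\theta$ if necessary, assume $\theta<1$. Put
$$\mu=\frac1{r-1},\qquad r'=1+\mu,\qquad\varrho=\frac{2\theta}{1+\theta}<1.$$
The hypothesis reads $\theta(1+2\mu)>1$, and it gives

$$r'\varrho>1,\qquad\frac\theta{1-\mu\theta}\ge\varrho.\tag{2.5}$$

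By (1.10), $G$ is bounded. Fix $\eta\in\,]0,1[$. Suppose that $G(b)\ge2\eta$ and that $D(u,z)\le\delta\le\eta/4$ on $[b-2,b]$. By (1.10), $G\ge\eta$ on $J=[b-\sigma,b]$, for some $\sigma\in\,]0,1[$ independent of $b$ and $\delta$. The constants below are independent of $b$, $\delta$ and $h\in\,]0,1]$.

*Step 1.* For $t\in J$ and $z,z'\in C$, we have
$$D(u(t),z)+D(u(t),z')\ge c|z-z'|^r.$$
This is immediate if $\psi$ is uniformly convex. In the other case it follows from Definition 1.1(ii) and $|p(t)|\ge\eta/(2R)$. Together with (1.7), it gives, for $\tau\in[t-1,t]$,
$$c|z(\tau)-z(t)|^r\le3\delta+|p(\tau)-p(t)|\,|z(\tau)-z(t)|.$$
Hence $|z(\tau)-z(t)|\le K\big(|p(\tau)-p(t)|+\delta^{1/r'}\big)^\mu$.

Define
$$\begin{aligned}m&=m(t,h)=|p(t)-p(t-h)|+\frac1h\int_0^h|p(t)-p(t-v)|\,dv+\delta^{1/r'},\\ S&=S(t,h)=\langle p(t)-p(t-h),u(t)-u(t-h)\rangle\ge0,\\ N(h)&=\sup_{0\le v\le h}\|p-p(\cdot-v)\|_{L^{r'}(J)}+\delta^{1/r'}.\end{aligned}$$
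Then $\|m(\cdot,h)\|_{L^{r'}(J)}\le2N(h)$. Since $\mu\le1$, Jensen's inequality gives

$$\frac1h\int_{t-h}^t|\dot u(\tau)-\dot u(t)|\,d\tau\le K(m^\mu+h).\tag{2.6}$$

Adding $S/h$ to both sides of (1.9) and using (2.6), we get

$$G(t)-e^{-h}G(t-h)+\frac Sh\le K(m^{r'}+h^{1+\theta}).\tag{2.7}$$

Since $\int_J(G(t-h)-G(t))\,dt\le h\sup G$, it follows that

$$\int_JS(t,h)\,dt\le K\big(hN(h)^{r'}+h^2\big).\tag{2.8}$$

*Step 2.* Let $x=u(t)$, $x'=u(t-h)$ and $\bar x=(x+x')/2$. For a unit vector $e$ and $v>0$, add the monotonicity inequalities between $\bar x+ve$ and each of $x,x'$. This gives
$$\tfrac12S+v\langle2T(\bar x+ve)-Tx-Tx',e\rangle\ge0.$$
Take $v=S^{1/(1+\theta)}$, or let $v\to0$ if $S=0$. Since $e$ is arbitrary,
$$\big|T\bar x-\tfrac12(Tx+Tx')\big|\le KS^{\varrho/2}.$$

By (2.6), $|u(t-h/2)-\bar x|\le Kh(m^\mu+h)$. Therefore
$$|p(t)-p(t-h/2)|\le\tfrac12|p(t)-p(t-h)|+K\big(S^{\varrho/2}+h^\theta m^{\mu\theta}+h^{2\theta}\big).$$
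Take $L^{r'}(J)$ norms, using (2.8) and $r'\varrho/2<1$. Then take the supremum over all smaller lags. We find
$$N(h/2)\le\tfrac12N(h)+\delta^{1/r'}+K\big(h^{\varrho/2}N(h)^{r'\varrho/2}+h^\theta N(h)^{\mu\theta}+h^\varrho\big).$$

By Young's inequality, for any $\epsilon>0$ each of the two products is at most $\epsilon N(h)+K_\epsilon h^{\theta/(1-\mu\theta)}$. Fix $\vartheta\in\,]\frac12,2^{-\varrho}[$. By (2.5),
$$N(h/2)\le\vartheta N(h)+\delta^{1/r'}+Kh^\varrho.$$
Iterating from $h=1$, as in Marchaud's inequality, gives $N(h)\le K(h^\varrho+\delta^{1/r'})$ for $h=2^{-j}$.

*Step 3.* For such $h$, drop $S$ from (2.7), multiply by $e^h/h$ and integrate over $J$:
$$\frac1h\int_{b-h}^bG-\frac1h\int_{b-\sigma-h}^{b-\sigma}G+\sigma\eta\le K\Big(h^{r'\varrho-1}+h^\theta+\frac\delta h\Big).$$
By (1.10), after increasing $K$, the two averages may be replaced by $G(b)$ and $G(b-\sigma-h)$.

Choose $h$, and then $\delta$, so that the right side is at most $\sigma\eta/2$. By (1.8), there is $b_0$ such that
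$$b\ge b_0,\quad G(b)\ge2\eta\quad\Longrightarrow\quad G(b-\sigma-h)\ge G(b)+\sigma\eta/2.$$
If $G(b)\ge2\eta$ for arbitrarily large $b$, iterating this implication contradicts the boundedness of $G$. Since $\eta$ is arbitrary, $G\to0$. $\square$

The exponent in Theorem 2.3 is sharp, already in finite dimension.

**Theorem 2.4.** *Let $r\ge2$ and $\theta=(r-1)/(r+1)$. In a Euclidean space whose dimension depends on $r$, there are a compact $r$-uniformly convex set $C$, a point $x_1\in C$ and a strongly monotone operator $T$, $\theta$-Hölder on bounded sets, with the following property. Fictitious play with $\psi=0$ has a unique best response at every step, and*
$$\liminf_{k\to+\infty}g(x_k)>0.$$
*The same holds for a suitable $r$-uniformly convex $\psi$.*

We need two lemmas. Put $\nu=1/r$ and $\beta=1-\nu$, so that $\nu\le\beta$ and $\theta=\beta/(1+\nu)$. Below, periodic means of period $1/4$, and $\|h\|$ is the distance from $h$ to $\frac14\mathbb Z$.

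Let $d$ be the periodic function equal to $\min(2h,\frac14-h)$ on $[0,\frac14]$. It satisfies $\|h\|\le d(h)\le2\|h\|$, and its slopes at the origin are $-1$ and $2$. This asymmetry drives the example. The first lemma uses the same coordinates for widely separated scales, an idea of Assouad [1].

**Lemma 2.5.** *For every $\epsilon>0$ there are $n$ and periodic curves $a,b:\mathbb R\to\mathbb R^n$, respectively $\beta$-Hölder and $\nu$-Hölder, such that $\Delta(t,\tau):=\langle a(t),b(\tau)-b(t)\rangle$ satisfies*

$$|\Delta(t,\tau)-d(t-\tau)|\le\epsilon\|t-\tau\|\qquad\forall t,\tau.\tag{2.9}$$

*Proof.* The function $d_0(h)=d(h)-\frac12d(2h)$ vanishes near $\frac14\mathbb Z$, and $d(h)=\sum_{j\ge0}2^{-j}d_0(2^jh)$. Approximate $d_0(h)/(1-\cos8\pi h)$ uniformly by a trigonometric polynomial, and multiply this polynomial by $1-\cos8\pi h$. Since $\sum_j2^{-j}(1-\cos8\pi2^jh)\le K\|h\|$, we obtain a periodic trigonometric polynomial $e$ with $e(0)=0$ and

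$$\Big|\sum_{j\ge0}2^{-j}e(2^jh)-d(h)\Big|\le\frac\epsilon2\|h\|.\tag{2.10}$$

Write $e(t-\tau)=\langle A(t),B(\tau)\rangle$, where $A,B$ are periodic trigonometric polynomials of degree at most $Q$ with values in some $\mathbb R^m$. Let $M$ be an integer with $2^M\ge2Q$. The constants $K$ below do not depend on $M$. In $(\mathbb R^m)^M$, place
$$a_j(t)=2^{-j\beta}A(2^jt),\qquad b_j(t)=2^{-j\nu}B(2^jt)$$
in the block numbered $j$ modulo $M$. Then $\langle a_j(t),b_j(\tau)-b_j(t)\rangle=2^{-j}e(2^j(t-\tau))$.

For $i\ne j$, put $c_{ij}(t)=\int_0^t\langle a_i,\dot b_j\rangle$. This vanishes unless $|i-j|\ge M$. In that case the integrand has frequencies $k2^i+l2^j$ with $|k|,|l|\le Q$ and $l\ne0$, and these satisfy $|k2^i+l2^j|\ge\frac12|l|2^j$. Hence $c_{ij}$ is periodic and $|c_{ij}|\le K2^{-i\beta-j\nu}$.

Consider
$$\begin{aligned}I_{ij}&=\langle a_i(t),b_j(\tau)-b_j(t)\rangle-c_{ij}(\tau)+c_{ij}(t)\\&=\int_t^\tau\langle a_i(t)-a_i(v),\dot b_j(v)\rangle\,dv=\int_t^\tau\langle\dot a_i(v),b_j(v)-b_j(\tau)\rangle\,dv.\end{aligned}$$
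By periodicity, assume $h=|t-\tau|=\|t-\tau\|>0$. Use the first integral if $2^jh\le1$, the second if $2^ih\le1$, and the bound on $c_{ij}$ otherwise. With $i_0=\log_2(1/h)$, this gives
$$|I_{ij}|\le K2^{-i\beta-j\nu}\min(1,2^ih)\min(1,2^jh)\le Kh\,2^{-\nu|i-i_0|-\nu|j-i_0|}.$$
Thus $\sum_{i\ne j}|I_{ij}|\le K2^{-\nu M/2}h\le\epsilon h/2$ for large $M$.

The same geometric sums show that $\sum a_j$ is $\beta$-Hölder and that $\sum b_j$ is $\nu$-Hölder. By the definition of $I_{ij}$, the function $\sum_{i\ne j}c_{ij}$ is $\nu$-Hölder too. In view of (2.10), we may take
$$a=\Big(\sum_ja_j,\,1\Big),\qquad b=\Big(\sum_jb_j,\,-\sum_{i\ne j}c_{ij}\Big).\qquad\square$$

The second lemma adapts the extension method of Bauschke and Wang [2], which is based on the Fitzpatrick function.

**Lemma 2.6.** *Let $q\ge2$, and let $\Gamma\subset\mathbb R^n\times\mathbb R^n$ be nonempty and compact. Assume that*
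$$\langle a-a',x-x'\rangle\ge c|a-a'|^q\qquad\forall(x,a),(x',a')\in\Gamma.$$
*Then $\Gamma$ lies in the graph of a monotone operator $T:\mathbb R^n\to\mathbb R^n$ that is $\frac1{q-1}$-Hölder on bounded sets.*

*Proof.* Consider the finite convex function
$$f(\xi,\eta)=\max_{(x,a)\in\Gamma}\{\langle\xi,a\rangle+\langle x,\eta\rangle-\langle x,a\rangle+c|\eta-a|^q\}.$$
For $(x,a)\in\Gamma$, the hypothesis gives $f(x,a)=\langle x,a\rangle$, and hence $(a,x)\in\partial f(x,a)$.

The operator $B(\xi,\eta)=\partial f(\xi,\eta)+(2\xi-\eta,\xi)$ is maximal monotone. Since $|\cdot|^q$ is $q$-uniformly convex, the monotonicity product of $B$ at two points is at least $2|\xi-\xi'|^2+c'|\eta-\eta'|^q$, with $c'>0$. So $B$ is coercive and strictly monotone, and for each $x$ there is a unique $(\xi,\eta)$ with $(2x,2x)\in B(\xi,\eta)$.

Put $e=\xi-x$ and $Tx=\eta-e$. If $(x,a)\in\Gamma$, then $(\xi,\eta)=(x,a)$, so $Tx=a$. For two points $x,x'$, the inequality for $B$ rearranges to
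$$2\langle Tx-Tx',x-x'\rangle\ge2|e-e'|^2+c'|\eta-\eta'|^q\ge c''\min\big(|Tx-Tx'|^2,|Tx-Tx'|^q\big).$$
This gives monotonicity and $|Tx-Tx'|\le K(|x-x'|+|x-x'|^{1/(q-1)})$. $\square$

*Proof of Theorem 2.4.*

*Step 1: a periodic orbit.* Take $a,b$ from Lemma 2.5 with $\epsilon=1/400$, so that $\Delta\ge0$. Put
$$v(t)=\int_0^\infty e^{-h}b(t-h)\,dh,\qquad\gamma=\int_0^\infty e^{-h}d(h)\,dh\in\,]0,\tfrac16].$$
Then $v$ is periodic and $\dot v=b-v$. The function
$$\tilde\gamma(t)=\langle a(t),v(t)-b(t)\rangle=\max_\tau\langle a(t),v(t)-b(\tau)\rangle$$
is $\beta$-Hölder, and $|\tilde\gamma/\gamma-1|\le1/400$ by (2.9). Replace $a$ by $\gamma a/\tilde\gamma$. Then $a$ is still $\beta$-Hölder, (2.9) holds with $\epsilon=1/100$, and

$$\langle a(t),v(t)-b(t)\rangle=\gamma\qquad\forall t.\tag{2.11}$$

For $0<h=t-s\le\frac18$, we have
$$v(t)-v(s)=\int_s^te^{\tau-s}(b(\tau)-v(t))\,d\tau=\int_s^te^{\tau-t}(b(\tau)-v(s))\,d\tau.$$
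Pair the first expression with $a(t)$ and the second with $a(s)$. Since $\Delta\ge0$,
$$\begin{aligned}\langle a(t)-a(s),v(t)-v(s)\rangle&\ge\int_s^t\big(\Delta(t,\tau)-\Delta(s,\tau)\big)\,d\tau-\gamma(e^h+e^{-h}-2)\\&\ge\int_0^h\min\big(\tau,\tfrac14-2\tau\big)\,d\tau-0.01h^2-0.17h^2\ge\frac{h^2}{10}.\end{aligned}$$
Here we used that the last integral is at least $h^2/3$.

The curve $v$ is Lipschitz and $a$ is $\beta$-Hölder. For small $\kappa>0$, Lemma 2.6 therefore applies to the set of pairs $(v(t),a(t)-\kappa v(t))$, with $q=2/\beta=1+1/\theta$. Adding $\kappa I$ to the extension, we obtain a strongly monotone $T_0$, $\theta$-Hölder on bounded sets, with $T_0v(t)=a(t)$.

*Step 2: sampling the orbit.* Let $t_k=\log k$, and put
$$\bar b_k=\int_k^{k+1}b(\log s)\,ds=(k+1)v(t_{k+1})-kv(t_k),$$
$$\Delta_{jk}=\int_k^{k+1}\Delta(t_j,\log s)\,ds,\qquad\rho_{jk}=\|t_j-t_k\|+\frac1j+\frac1k.$$
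By (2.9), $0\le\Delta_{kk}\le3/k$ and

$$\Delta_{jk}-\Delta_{kk}\ge\tfrac12\|t_j-t_k\|-4/k.\tag{2.12}$$

Suppose that $0<H=|t_j-t_k|\le1/32$. Then $H\ge t_{k+1}-t_k\ge1/(k+1)$, so $k\ge31$ and
$$\bar h:=\int_k^{k+1}\log(s/k)\,ds\le\frac1{2k}\le0.52H.$$
We have $\Delta_{kk}\le1.01\bar h$. Moreover, $\Delta_{jk}\ge0.99(H+\bar h)$ if $j<k$, and $\Delta_{jk}\ge1.99(H-\bar h)$ if $j>k$. In both cases,

$$\Delta_{jk}-\Delta_{kk}\ge H/3\ge\rho_{jk}/15.\tag{2.13}$$

*Step 3: separating different turns.* We add an oscillating coordinate. Let $U(s)=s^{-\nu}+(s+1)^{-\nu}$ and
$$\xi_k=(-1)^{k+1}k^{-1-\nu},\qquad\zeta_k=(k+1)\xi_{k+1}-k\xi_k=(-1)^kU(k).$$
Let $\phi$ be the even convex function on $[-U(1),U(1)]$ with $\phi(0)=0$ and $\phi'(U(s))=s^{-\beta}$ for $s\ge1$. Then $0\le\phi(\zeta_k)\le2/k$. Put
$$B_{jk}=\phi(\zeta_k)-\phi(\zeta_j)-\phi'(\zeta_j)(\zeta_k-\zeta_j).$$
This is the integral of $|\phi'-\phi'(\zeta_j)|$ over the segment joining $\zeta_j$ and $\zeta_k$.

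Suppose that $|t_j-t_k|>1/32$. Let $i=\min(j,k)$ and $\varpi=e^{1/64}$. Up to sign, the segment contains $[U(\varpi^2i),U(i)]$. Cut this interval at $U(\varpi i)$. Each piece has length at least $ci^{-\nu}$, and $\phi'$ varies by at least $ci^{-\beta}$ on each. Integrating over the piece farther from $\zeta_j$ gives $B_{jk}\ge c/i$.

Combining this with (2.12) and (2.13), we can fix $M$ so large that

$$\Delta_{jk}-\Delta_{kk}+MB_{jk}\ge\rho_{jk}/15\qquad\forall j\ne k.\tag{2.14}$$

*Step 4: the problem.* Put $\chi_k=M\phi(\zeta_k)-\Delta_{kk}=O(1/k)$. For a number $\eta_1$ to be chosen, let $\eta_k=k^{-1}(\eta_1+\sum_{j<k}\chi_j)$, so that $\eta_k\to0$. In $\mathbb R^{n+2}$ define
$$x_k=(v(t_k),\xi_k,\eta_k),\qquad z_k=(\bar b_k,\zeta_k,\chi_k),$$
$$T(x,\xi,\eta)=\big(T_0x,\ M\operatorname{sgn}(\xi)\max(|\xi|^\theta,|\xi|),\ 1+\kappa'\eta\big),$$
where $\kappa'>0$. This operator is strongly monotone and $\theta$-Hölder on bounded sets.

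By construction, $x_{k+1}=(kx_k+z_k)/(k+1)$ and $Tx_j=(a(t_j),-M\phi'(\zeta_j),1+\kappa'\eta_j)$. Consequently,
$$\langle Tx_j,z_k-z_j\rangle=\Delta_{jk}-\Delta_{kk}+MB_{jk}+\kappa'\eta_j(\chi_k-\chi_j).$$

Choose $\eta_1$ large and then $\kappa'$ small. Then $\langle Tx_j,x_1-z_j\rangle\ge1$ for all $j$, and, by (2.14), $\langle Tx_j,z_k-z_j\rangle\ge\rho_{jk}/30$ for $j\ne k$. We also have $|z_k-z_j|^r\le K\rho_{jk}$. For small $c>0$, the finite $r$-uniformly convex function
$$\Psi(z)=\sup_j\{c|z-z_j|^r-\langle Tx_j,z-z_j\rangle\}$$
therefore satisfies $\Psi(z_k)=0$ for all $k$, and $\Psi(x_1)\le0$.

The set $C=\{\Psi\le0\}$ is compact. It is $r$-uniformly convex because $\Psi$ is $r$-uniformly convex and Lipschitz on bounded sets. Both for $\psi=0$ and for $\psi=\Psi$,
$$\langle Tx_k,z-z_k\rangle+\psi(z)-\psi(z_k)\ge c|z-z_k|^r\qquad\forall z\in C.$$
So $z_k$ is the unique best response to $x_k$, and $g(x_k)\ge c|x_k-z_k|^r$. Finally, (2.11) gives $\liminf|x_k-z_k|\ge\gamma/\max|a|>0$. $\square$

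**Remark 2.7.** Since $(r-1)/(r+1)\to1$ as $r\to+\infty$, Lipschitz continuity in Theorem 2.1 cannot be replaced by Hölder continuity with any exponent below $1$, even for strongly monotone operators.

**Remark 2.8.** Passing to the limit in Step 4 shows that $(v(t),0,0)$ is a periodic solution of (1.6) with positive gap. Take any $\alpha_k,\lambda_k$ as in (1.5), and sample this solution at the corresponding times $t_k$. The resulting $z_k$ are averages of $(b,0,0)$ over $[t_k,t_{k+1}]$, so (1.4) holds with errors $\varepsilon_k\to0$, by continuity of $D$. Thus no choice of inertia and steps restores Theorem 2.3 at the threshold.

## 3. APPLICATIONS

**3.1. Saddle Points.** Let $\mathcal L$ be convex-concave with an $L$-Lipschitz gradient on $C=Q\times P$. Take $T=(\nabla_1\mathcal L,-\nabla_2\mathcal L)$ and $\psi=0$. With $\alpha_k=0$, (1.4) is the saddle point Frank–Wolfe method of [7]. By convexity and concavity,
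$$\sup_{y'\in P}\mathcal L(x,y')-\inf_{x'\in Q}\mathcal L(x',y)\le g(x,y).$$
For exact steps with $\lambda_k=1/(k+1)$ or $\lambda_k=2/(k+2)$, the duality gap therefore satisfies (2.1). No assumption is needed on the shape of the bounded sets $Q,P$ or on the position of the solution.

The constant $\pi/2$ remains optimal for bilinear games. Let $C$ and $T$ be as in Theorem 2.2, and take $\mathcal L(x,y)=\langle Ty,x\rangle$ on $C\times C$. The induction in that proof applies to both players. The lower bound for the gap and the squared radius are both doubled.

**3.2. Nash Equilibria of Matrix Games.** For finite games, Plancherel's theorem can be replaced by an $L^1$ estimate. We use the following formula of Stein and Weiss [17]. If $E\subset\mathbb R$ has finite measure and $f(x)=\mathrm{p.v.}\int_E\frac{ds}{x-s}$, then

$$\big|\{x:|f(x)|>\lambda\}\big|=\frac{2|E|}{\sinh\lambda}\qquad\forall\lambda>0.\tag{3.1}$$

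Let $A$ be an $m\times n$ matrix. Simultaneous fictitious play starts from any pair $(i_1,j_1)$ and chooses
$$i_{t+1}\in\operatorname*{argmin}_i\sum_{k\le t}A(i,j_k),\qquad j_{t+1}\in\operatorname*{argmax}_j\sum_{k\le t}A(i_k,j).$$
The duality gap of the empirical strategies after $t$ rounds is $W_t/t$, where
$$W_t=\max_j\sum_{k\le t}A(i_k,j)-\min_i\sum_{k\le t}A(i,j_k).$$

**Theorem 3.1.** *If $|A(i,j)|\le1$ for all $i,j$, then for every treatment of ties and every $N\ge1$,*
$$\frac{W_N}N\le\frac{2\log\min(m,n)+6}{\log(N+1)}.$$
*In particular, the duality gap is at most $\varepsilon$ for all $N\ge(e^3\min(m,n))^{2/\varepsilon}$.*

*Proof.* Exchanging the players if necessary, assume $m\le n$. Put $M_{kl}=A(i_k,j_l)-A(i_l,j_k)$, and $W_s=0$ for $s\le0$. For $t\ge1$ and $s\le t$, we have
$$W_t=\sum_{k\le t}M_{k,t+1},\qquad W_s\ge\sum_{k\le s}M_{k,t+1}.$$

Subtract with $s=t-h$, multiply by $1/(h(h+1))$ and sum over $h\ge1$. This gives
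$$W_t-\sum_{h\ge1}\frac{W_{t-h}}{h(h+1)}\le\sum_{k\le t}\frac{M_{k,t+1}}{t+1-k}.$$
Summing over $1\le t<N$, we obtain

$$\sum_{s=0}^{N-1}\frac{W_s}{N-s}\le\sum_{1\le k<l\le N}\frac{M_{kl}}{l-k}=\sum_{\substack{1\le k,l\le N\\k\ne l}}\frac{A(i_k,j_l)}{l-k}.\tag{3.2}$$

Since $W_s\ge W_N-2(N-s)$ and $W_N\ge0$, the left side is at least $W_N\log(N+1)-2N$.

To bound the right side, let $E_i$ be the union of the intervals $[k-1,k]$ with $k\le N$ and $i_k=i$. Let $f_i$ be the function associated with $E_i$ in (3.1). Then
$$\int_{l-1}^lf_i=\sum_{k\le N:\,i_k=i}\kappa(l-k),$$
where $\kappa$ is odd and $\kappa(a)=\int_{-1}^1\frac{1-|v|}{a+v}\,dv$ for $a\ge1$. For such $a$,
$$0\le\kappa(a)-\frac1a=\int_0^1\frac{2v^2(1-v)}{a(a^2-v^2)}\,dv\le\frac{2\log2-1}{a^3}.$$
Hence $\sum_{a\ne0}|\kappa(a)-1/a|<1$, and the right side of (3.2) is at most $N+\sum_i\int_0^N|f_i|$.

Let $q_i=|E_i|/N$. For $q_i>0$, formula (3.1) gives
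$$\int_0^N|f_i|\le2Nq_i+\int_{2q_i}^\infty\frac{2Nq_i}{\sinh\lambda}\,d\lambda=2Nq_i(1+\log\coth q_i)\le Nq_i\Big(3+2\log\frac1{q_i}\Big),$$
because $q\coth q\le\coth1<\sqrt e$ on $]0,1]$. Since $\sum_iq_i=1$, we have $\sum_iq_i\log(1/q_i)\le\log m$. Altogether,
$$W_N\log(N+1)\le N(6+2\log m).\qquad\square$$

**Remark 3.2.** The rate of Robinson and Shapiro [15, 16] guarantees a fixed accuracy only after a number of rounds exponential in $m+n$. Theorem 3.1 replaces this by a polynomial in $\min(m,n)$, whose degree depends on the accuracy. For a fixed matrix and $N\to+\infty$, the older rate remains the better one.

The coefficient $2$ in Theorem 3.1 cannot be lowered. For the $n\times n$ matrix $A(i,j)=\operatorname{sgn}(j-i)$, the sequence $i_k=j_k=k$ is a fictitious play, and its duality gap after $n-1$ rounds is $2$.

## REFERENCES

[1] P. ASSOUAD, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France*, **111** (1983), 429–448.

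[2] H.H. BAUSCHKE AND X. WANG, The kernel average for two convex functions and its application to the extension and representation of monotone operators, *Trans. Amer. Math. Soc.*, **361** (2009), 5947–5965.

[3] M. BENAÏM, J. HOFBAUER AND S. SORIN, Stochastic approximations and differential inclusions, *SIAM J. Control Optim.*, **44** (2005), 328–348.

[4] G.W. BROWN, Iterative solution of games by fictitious play, in *Activity Analysis of Production and Allocation*, Wiley, New York (1951), 374–376.

[5] C. DASKALAKIS AND Q. PAN, A counter-example to Karlin's strong conjecture for fictitious play, *Proc. 55th IEEE Symposium on Foundations of Computer Science* (2014), 11–20.

[6] M. FRANK AND P. WOLFE, An algorithm for quadratic programming, *Naval Res. Logist. Quart.*, **3** (1956), 95–110.

[7] G. GIDEL, T. JEBARA AND S. LACOSTE-JULIEN, Frank–Wolfe algorithms for saddle point problems, *Proc. AISTATS* (2017).

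[8] J.H. HAMMOND, *Solving Asymmetric Variational Inequality Problems and Systems of Equations with Generalized Nonlinear Programming Algorithms*, Ph.D. thesis, MIT (1984).

[9] T. HARKS, Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes, arXiv:2610.17127 (2026).

[10] J. HOFBAUER AND W.H. SANDHOLM, Stable games and their dynamics, *J. Econom. Theory*, **144** (2009), 1665–1693.

[11] J. HOFBAUER AND S. SORIN, Best response dynamics for continuous zero-sum games, *Discrete Contin. Dyn. Syst. Ser. B*, **6** (2006), 215–224.

[12] M. HOUGH, preprint on the convergence of the Frank–Wolfe algorithm for monotone variational inequalities (2026).

[13] R. MATHIAS, The Hadamard operator norm of a circulant and applications, *SIAM J. Matrix Anal. Appl.*, **14** (1993), 1152–1167.

[14] A. MOUDAFI, Second-order differential proximal methods for equilibrium problems, *J. Inequal. Pure Appl. Math.*, **4**(1) (2003), Art. 18.

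[15] J. ROBINSON, An iterative method of solving a game, *Ann. of Math.*, **54** (1951), 296–301.

[16] H.N. SHAPIRO, Note on a computation method in the theory of games, *Comm. Pure Appl. Math.*, **11** (1958), 587–593.

[17] E.M. STEIN AND G. WEISS, An extension of a theorem of Marcinkiewicz and some of its applications, *J. Math. Mech.*, **8** (1959), 263–284.

[18] B.H. ZHANG AND T. SANDHOLM, Exponential lower bounds on the double oracle algorithm in zero-sum games, *Proc. IJCAI* (2024).

[19] *Continuous best-response dynamics in concave games*, arXiv:2612.39751 (2026).
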